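# Adaptive $L_p$ ($0<p<1$) Regularization with Marginal Weights: The Exact Sample Size for the Oracle Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive $L_p$ regularization with weights $|\tilde\beta_j|^{-\gamma}$, where the marginal regression coefficients $\tilde\beta_j$ come from the same sample as the fit. For a Gaussian design with $l$ covariates, $k$ of them relevant, we find the sample size at which the oracle property begins to hold, including its leading constant. The threshold is exact whenever $\gamma(2-3p)\le p(2-p)$. The initial estimator need not be zero consistent, and the errors need only a finite variance. For coefficients of equal size and $p=\gamma=1/2$, the threshold is $(3+4\log 2)^{-1/2}k\log(l/k)\approx0.416\,k\log(l/k)$. Below it, the penalized fit is inconsistent for every value of the regularization parameter.

**Keywords:** Adaptive $L_p$ regularization · Oracle property · Sharp threshold · Variable selection · Compressed sensing

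## 1 Introduction

A sparse regression procedure has to find the relevant covariates and estimate their effects. The oracle property of Fan and Li [2] asks that, in large samples, it do both as well as if the relevant covariates had been given.

Consider $y=X\beta_0+\epsilon$, where $X\in\mathbb R^{n\times l}$ and $\beta_0$ has $k$ nonzero entries. The adaptive $L_p$ estimator [4] minimizes $\|y-X\beta\|^2+\lambda\sum_j\omega_j|\beta_j|^p$, with weights taken from an initial estimator as in the adaptive Lasso [3]. Building on [5, 6], Shi, He, Wu, Jin and Lu [1] stated an oracle theorem for $l\gg n$. It assumes sub-Gaussian errors, a partially orthogonal design and a zero consistent initial estimator, for which they propose marginal regression. The last assumption is strong: such an initial estimator already separates the relevant covariates from the others. For marginal regression on a Gaussian design it requires $n/(k\log l)\to\infty$.

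The general theory of concave penalties [7, 8] gives selection consistency for $n\ge Ck\log l$, without a sharp constant. Sharp constants are known for $p=1$: the Lasso needs $2k\log(l-k)$ observations [9], and noiseless $L_1$ minimization needs about $2k\log(l/k)$ [10]. For unweighted $L_p$ minimization with $p<1$, sufficient conditions are given in [11, 13], and thresholds in the limit $n/l\to1$ in [12]. The analysis of the global minimizer in [14] uses the non-rigorous replica method. None of these results gives a threshold for weights that depend on the data being fitted.

In this paper we find that threshold for marginal weights. At the critical sample size, many irrelevant covariates are more correlated with $y$ than the relevant ones, and so receive smaller weights. The main task is to compute how cheaply these covariates can imitate the signal. We reduce this to a two-dimensional control problem and solve it explicitly. The resulting condition is necessary and sufficient to first order, and it covers every pair $(p,\gamma)$ with $p<1$ used in the experiments of [1].

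## 2 Preliminaries

All limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Let $S$ be the support of $\beta_0$, and put $k=|S|$ and $L=\log(l/k)$. The norm $\|\cdot\|$ is Euclidean. The vector $d_T$ agrees with $d$ on $T$ and vanishes elsewhere. We identify vectors supported on $S$ with elements of $\mathbb R^S$. The numbers $0<p<1$ and $\gamma>0$ are fixed.

**Definition 2.1** (*Oracle Property*). An estimator $\hat\beta$ has the oracle property if its support is $S$ w.h.p. and, for all deterministic nonzero $w_n\in\mathbb R^S$,
$$\frac{w_n^\top(\hat\beta_S-\beta_0)}{\sigma\{w_n^\top(X_S^\top X_S)^{-1}w_n\}^{1/2}}\to_d N(0,1).$$

Put $q=2-p+\gamma$ and $u_0=\gamma/q$. For $u_0<u\le1$ let
$$E(u)=qu-\gamma,\qquad \Theta(u)=\big(E(u)\,u^{-(p+\gamma)/2}\big)^{1/(1-p)},$$
$$a(u)=\frac{q^2}{2(1-p)^2}\int_{u_0}^u\Theta(x)\Big(\frac{2-p}{E(x)}-\frac1{2x}\Big)dx,\tag{2.1}$$
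$$B(u)=\frac{q^2(1-u)\Theta(u)^2}{4(1-p)^2u},\qquad Q(u)=\frac{(1-p)u}{E(u)\Theta(u)}.$$

**Definition 2.2** (*Cost Function*). On the half-plane $\{(a,B):B\ge0\}$ set
$$V\big(\pm t\,a(u),\,t^2B(u)\big)=\frac{t^p}{p}\big(a(u)+2B(u)Q(u)\big),\qquad t>0,\quad u_0<u\le1.$$
On the rest of the half-plane, $V$ is the multiple of $B^{p/2}$ that makes it continuous. For vectors $r$ and $w\ne0$, write $V_w(r)=V(a,\|r\|^2-a^2)$ with $a=\langle r,w\rangle/\|w\|$.

Lemma A.1 shows that $V$ is well defined. Up to scaling, $V_y(r)$ will be the penalty needed to reproduce $r$ with irrelevant covariates.

**Definition 2.3** (*Critical Sample Size*). For $h\in\mathbb R^S$ let
$$G(h)=\sum_{j\in S}|\beta_{0j}|^{-\gamma}\big(|\beta_{0j}|^p-|\beta_{0j}+h_j|^p\big),$$
and define
$$\Gamma=\sup_{h\ne0}\frac{G(h)}{V_{\beta_0}(h)},\qquad N=2L\big(\|\beta_0\|^\gamma\,\Gamma\big)^{2/q}.\tag{2.2}$$

## 3 Methods

Let $x_j$ be the $j$th column of $X$ and $\tilde\beta_j=x_j^\top y/\|x_j\|^2$. Let $\omega_j$ be $|\tilde\beta_j|^{-\gamma}$ truncated to $[1/M,M]$. Here $M$ is any constant exceeding a number $M_0$ that depends only on $p,\gamma$ and the bounds $b_1,b_2$ below. Let $\bar\beta$ be a global minimizer of
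$$U(\beta)=\|y-X\beta\|^2+\lambda P(\beta),\qquad P(\beta)=\sum_{j=1}^l\omega_j|\beta_j|^p.\tag{3.1}$$
We use the following conditions.

- (C1) The entries of $X$ are i.i.d. $N(0,1)$. The errors are independent of $X$ and are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$.
- (C2) $k\to\infty$, $l/k\to\infty$ and $\liminf n/(kL)>0$.
- (C3) $0<b_1\le|\beta_{0j}|\le b_2$ for $j\in S$, with $b_1,b_2$ fixed.
- (C4) $\lambda n^{-p/2}(\log l)^{p/2-1}\to\infty$ and $\lambda\sqrt k/n\to0$.
- (C5) $\gamma(2-3p)\le p(2-p)$.

Under (C2) we have $(\log l)/n=O((\log k)/k)$, so $\lambda=n\{(\log l)/n\}^{(3-p)/4}$ always satisfies (C4). Condition (C5) allows every $\gamma$ if $p\ge2/3$, and $\gamma\le3/2$ if $p=1/2$.

**Theorem 3.1.** *Assume (C1)–(C3) and fix $0<\eta<1$.*

*(i) If $n\ge(1+\eta)N$ and (C4)–(C5) hold, then w.h.p. the minimizer $\bar\beta$ is unique and $\operatorname{sign}\bar\beta=\operatorname{sign}\beta_0$.*

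*(ii) If $n\le(1-\eta)N$, there is $c>0$ such that the following holds w.h.p. For every $\lambda>0$, every minimizer satisfies $\|\bar\beta_S-\beta_0\|\ge c\sqrt k$. For every $0<\lambda\le cn$, every minimizer selects an irrelevant covariate.*

Part (ii) is simultaneous in $\lambda$, so it covers data-driven tuning. Its second statement includes the whole range $\lambda=o(n)$ allowed in [1].

As in [1], the selected model is refitted with a smaller parameter $\lambda^*\ge0$.

---

**Algorithm 1.** Two-stage adaptive $L_p$ estimator.

1. Compute $\tilde\beta_j$ and $\omega_j$ from $(X,y)$.
2. Find a global minimizer $\bar\beta$ of (3.1).
3. Return a minimizer $\hat\beta$ of $\|y-X\beta\|^2+\lambda^*P(\beta)$ over vectors supported within $\operatorname{supp}\bar\beta$.

---

**Theorem 3.2.** *Assume (C1)–(C5) and $\lambda^*\sqrt{k/n}\to0$. Then $\hat\beta$ has the oracle property if $\liminf n/N>1$.*

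**Remark 3.3.** If $\log k=o(\log l)$, both theorems also hold for the untruncated weights $|\tilde\beta_j|^{-\gamma}$. This includes the case where $\log l$ grows as a power of $n$.

**Remark 3.4.** If (C5) fails, Theorems 3.1(i) and 3.2 remain true when the function $V$ in (2.2) is replaced by the one belonging to $\gamma'=p(2-p)/(2-3p)$. In that range we do not claim that the sufficient condition is sharp.

The proofs are in the Appendix.

## 4 Results

### 4.1 Variable Selection

**Corollary 4.1.** *Let $C(p,\gamma)=2\big(p\,a(1)^{p-1}\big)^{2/q}$, with $a(1)$ given by (2.1). Then $C(p,\gamma)<2$ and*
$$N\le C(p,\gamma)\,(b_2/b_1)^{2\gamma/q}\,k\log(l/k).$$
*If the nonzero coefficients have equal magnitude, then $N=C(p,\gamma)\,k\log(l/k)$.*

*Proof.* Subadditivity and Hölder's inequality give $G(h)\le b_1^{-\gamma}k^{1-p/2}\|h\|^p$. By Lemma A.1, $V_{\beta_0}(h)\ge V(1,0)\|h\|^p$, and by definition $V(1,0)=a(1)^{1-p}/p$. If $b_1=b_2$, both inequalities are equalities at $h=-\beta_0$. Finally, the proof of Lemma A.1 gives $a(1)\ge1/(2Q(1))>1$. ∎

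For $p=1/2$ the integral (2.1) is elementary.

**Table 1.** Exact constants for $p=1/2$ and the values of $\gamma$ used in [1].

| $\gamma$ | $a(1)$ | $C(1/2,\gamma)$ |
|---|---|---|
| $1/2$ | $3+4\log2$ | $0.416$ |
| $1$ | $25(4\sqrt{10}-5)/24$ | $0.501$ |
| $3/2$ | $81/8$ | $0.582$ |

For equal magnitudes, these sample sizes are less than a third of what the Lasso needs [9]. They are also outside the range of zero consistency. Indeed, (A.6) gives
$$\max_{j\notin S}|\tilde\beta_j|=(1+o_p(1))\|\beta_0\|\sqrt{2(\log l)/n},$$
which at the threshold exceeds the size of the true coefficients.

### 4.2 Signal Recovery

**Corollary 4.2.** *Let $y=X\beta_0$ with $X$ as in (C1), and assume (C2), (C3) and (C5). If $n\ge(1+\eta)N$, then w.h.p. $\beta_0$ is the unique minimizer of $P(\beta)$ subject to $X\beta=y$. If $n\le(1-\eta)N$, then w.h.p. it is not a minimizer.*

*Proof.* Propositions A.4 and A.6 do not use $\sigma>0$. The first shows that $Xd=0$ and $P(\beta_0+d)\le P(\beta_0)$ force $d=0$. The second gives (A.12), which excludes $\bar\beta=\beta_0$. ∎

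## 5 Concluding Remarks

For Gaussian designs, we have replaced the sufficient conditions of [1] by an exact sample size, and removed zero consistency and sub-Gaussian errors. The two settings are not nested: [1] treats fixed designs and selects variables by a coordinatewise version of (3.1), whereas we use the joint criterion.

Our threshold is a first-order asymptotic statement about the global minimizer. It is not a lower bound for other estimators, and we do not claim that step 2 of Algorithm 1 can be done in polynomial time. The exact threshold outside (C5) is left open.

## Appendix: Proofs

Below, $c$ and $C$ are positive constants independent of $n$. Random $o(\cdot)$ terms are in probability, uniformly over the indices and vectors considered.

### A.1 The Cost Function

For $v_1>0$ put $F(v)=\|v\|^qv_1^{-\gamma}$, where $v=(v_1,v_2)$. Set $F(0,0)=0$ and $F(0,v_2)=\infty$ for $v_2\neq 0$. This function is homogeneous of degree $2-p$. It is convex, because $F^{1/(2-p)}$ is the perspective of the convex function $(1+x^2)^{q/(4-2p)}$.

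**Lemma A.1.** *$V$ is well defined, even in $a$, and satisfies $V(ta,t^2B)=t^pV(a,B)$. Away from the origin it is positive and $C^1$, and for $a\ge0$:*

*(a) $\partial_BV>0$ and $0\le\partial_aV\le2a\,\partial_BV$. Consequently $V(a,B)\ge V(1,0)(a^2+B)^{p/2}$.*

*(b) For all $v_1,v_2\ge0$,*
$$-v_1\partial_aV+(1-2v_2\sqrt B)\,\partial_BV\ge-F(v).\tag{A.1}$$
*Equality holds for some $v=\varrho(\sqrt u,\sqrt{1-u})$ with $u\in[u_0,1]$, and $c\le\varrho\le C$ when $a^2+B=1$.*

*Proof.* Since $E\le(2-p)u$, we have $a'>0$. Differentiation gives
$$QB'=\frac{1-E}{E}a',\qquad 2BQ'=-\frac{2-p-E}{E}a',\qquad\Big(\frac1{2Q}\Big)'=\frac{E}{qu}a'.\tag{A.2}$$
We first check that
$$2a'B-aB'=\frac{a'}{EQ}\{2BQE-(1-E)a\}>0.$$
This is clear if $E\ge1$. If $E<1$, put $K=2BQE/(1-E)$. Both $K$ and $a$ tend to zero at $u_0$, and
$$K'-a'=\frac{q^2\Theta}{2(1-p)(1-E)}\Big(\frac1{2u}+\frac{1-p}{1-E}\Big)>0,$$
so $K>a$, as required.

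Thus $a/\sqrt B$ increases from a finite limit to infinity, and $(t,u)\mapsto(ta(u),t^2B(u))$ is a diffeomorphism onto its image. By (A.2), $W=(a+2BQ)/p$ satisfies $W'=a'+QB'$. Together with $pW=a+2BQ$, this shows that $\nabla V=(1,Q)$ at $(a(u),B(u))$.

As $u\downarrow u_0$, we have $B\to0$, and $B^{1-p/2}Q$ tends to some $Q_0>0$. At the point rescaled to have second coordinate one, $V$ therefore tends to $2Q_0/p$ and $\nabla V$ to $(0,Q_0)$. Hence the extension by $(2Q_0/p)B^{p/2}$ is $C^1$.

The last identity in (A.2) gives $1/(2Q)\le a$, since both sides vanish at $u_0$. This proves the derivative bounds in (a). They show that $V(a,1-a^2)$ is non-increasing on $[0,1]$, which completes (a).

For (b), let $v(u)=(u,\sqrt{u(1-u)})/\Theta$. At $(a(u),B(u))$, direct calculation gives
$$\nabla F(v)=(\partial_aV,\,2\sqrt B\,\partial_BV),\qquad(1-p)F(v)=\partial_BV.$$
By scaling, and by letting $u\downarrow u_0$ for the remaining region, such a $v$ exists at every point with $a\ge0$ other than the origin. By Euler's identity, (A.1) is the tangent inequality for $F$ at this $v$. The second relation and compactness bound $\varrho$. ∎

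Put $\psi_0=\min_{v_1}F(v_1,1)=u_0^{-\gamma/2}(1-u_0)^{p/2-1}$. The next lemma is the only place where (C5) is used directly.

**Lemma A.2.** *Under (C5), for each $\kappa\ge0$ the function*
$$\chi_\kappa(x)=\min_{v_1\ge0}\{F(v_1,\sqrt x)-\kappa v_1\}$$
*is non-decreasing and concave on $[0,\infty)$. The minimizer is unique.*

*Proof.* For $\kappa=0$ the minimizer is $\{xu_0/(1-u_0)\}^{1/2}$, and $\chi_0(x)=\psi_0x^{1-p/2}$. Otherwise scaling reduces the claim to $\kappa=1$. The solutions of $\partial_1F=1$ with $v_2\ge0$ are the points $v(u)$ above, for which $x=u(1-u)/\Theta^2$. Using $E\le(2-p)u$,
$$(1-p)\frac{d\log x}{du}=\frac{1+\gamma}u-\frac{1-p}{1-u}-\frac{2q}E<0.$$
So $x$ decreases from infinity to zero, and the minimizer is unique. The envelope formula gives $\chi_1'(x)=q\Theta/(2E)>0$. Moreover
$$(1-p)\frac{d\log(\Theta/E)}{du}=\frac{pq}E-\frac{p+\gamma}{2u}\ge\frac{p(2-p)-\gamma(2-3p)}{2(2-p)u}\ge0.$$
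Hence $\chi_1'$ is non-increasing in $x$. ∎

### A.2 A Deterministic Bound

Fix a unit vector $e$ and $\tau>0$, and write $r^\perp=r-\langle r,e\rangle e$. Consider a chain
$$r_i=r_{i-1}+z_i(\tau\alpha_ie+o_i),\qquad i=1,\dots,m,$$
where $z_i\ne0$, $|\alpha_i|<1$, and the $o_i$ are unit vectors orthogonal to $e$. Let $\rho_i$ be the cosine between $o_i$ and $r_{i-1}^\perp$, with $\rho_i=0$ if the latter vanishes. Put
$$\xi_i=-\log(1-\rho_i^2),\qquad\tau_i=\tau\sqrt{1-\alpha_i^2}.$$

**Lemma A.3.** *Assume (C5) and let $\delta>0$. Suppose that $\sum z_i^2\le2$, that $|z_i|/\tau_i$ is non-increasing, and that $\sum_{i\le j}(\xi_i-\tau_i^2)\le\delta$ for all $j$. Then*
$$V_e(r_0)\le V_e(r_m)+\Lambda+C\delta^{p/2},\qquad\Lambda=\tau^{2-p}\sum_i|z_i|^p\min(|\alpha_i|^{-\gamma},\psi_0).$$

*Proof. Step 1: interpolation.* Take consecutive intervals $I_i$ of lengths $z_i^2$, starting at zero. On $I_i$, let $B(s)$ move linearly from $b^2=\|r_{i-1}^\perp\|^2$ to $\|r_i^\perp\|^2$. At fraction $\vartheta$ of this interval,
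$$B=b^2+\vartheta(z_i^2+2z_ib\rho_i)\ge b^2(1-\vartheta\rho_i^2).$$
Hence $f=|\rho_i|/(|z_i|\sqrt{1-\vartheta\rho_i^2})$ satisfies
$$B'\ge1-2f\sqrt B,\qquad\int_{I_i}f^2=\xi_i.\tag{A.3}$$

*Step 2: removing the excess.* Let $\xi_i''$ be the $i$th increment of the running maximum of the partial sums of $\xi_j-\tau_j^2$, starting from zero. Then $0\le\xi_i''\le\xi_i$ and $\sum\xi_i''\le\delta$. With $\xi_i'=\xi_i-\xi_i''$, all partial sums of $\xi_i'-\tau_i^2$ are non-positive.

On $I_i$ put $f_1=f\sqrt{\xi_i'/\xi_i}$ (zero if $\xi_i=0$) and $f_2=f-f_1$. Then $\int_{I_i}f_1^2=\xi_i'$ and $\int f_2^2\le\delta$, so $\int f_2\le\sqrt{2\delta}$.

*Step 3: comparing costs.* Fix $\kappa\ge0$ and put $\zeta_i=\tau_i^2/z_i^2$. By Lemma A.2, the numbers $\chi_\kappa'(\zeta_i)$ are non-negative and non-increasing. Concavity and summation by parts give
$$\int\chi_\kappa(f_1^2)\le\sum_iz_i^2\chi_\kappa(\zeta_i)+\sum_i\chi_\kappa'(\zeta_i)(\xi_i'-\tau_i^2)\le\sum_iz_i^2\chi_\kappa(\zeta_i).$$
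If $|\alpha_i|^{-\gamma}\le\psi_0$, bound $\chi_\kappa(\zeta_i)$ using $v_1=\tau|\alpha_i|/|z_i|$. Otherwise $\alpha_i^2<u_0$, and we use the larger value $v_1=\{\zeta_iu_0/(1-u_0)\}^{1/2}$. With $H=\tau\sum|z_i\alpha_i|$, we obtain
$$\int\chi_\kappa(f_1^2)\le\Lambda-\kappa H\qquad\text{for all }\kappa\ge0.\tag{A.4}$$

Let $\phi_\kappa(s)$ be the minimizer defining $\chi_\kappa(f_1(s)^2)$. It is continuous and non-decreasing in $\kappa$, bounded in $s$ for each $\kappa$, and tends to infinity with $\kappa$. Choose $\kappa=0$ if $\int\phi_0\ge H$. Otherwise choose $\kappa$ with $\int\phi_\kappa=H$. In both cases (A.4) gives
$$\int\phi_\kappa\ge H,\qquad\int F(\phi_\kappa,f_1)\le\Lambda.$$

*Step 4: integration.* Put $\bar a(s)=(|\langle r_0,e\rangle|-\int_0^s\phi_\kappa)_+$. Its final value is at most $|\langle r_m,e\rangle|$. So $V(\bar a(s),B(s))$ starts at $V_e(r_0)$ and ends at or below $V_e(r_m)$. By (A.1) and (A.3), away from the origin its derivative is almost everywhere at least
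$$-F(\phi_\kappa,f_1)-2f_2\sqrt B\,\partial_BV.$$
While $V\ge\delta^{p/2}$, homogeneity gives $\sqrt B\,\partial_BV\le C\delta^{(p-1)/2}$. Integrate up to the first time that $V\le\delta^{p/2}$, or to the end if there is no such time. ∎

### A.3 The Design and the Weights

Put $A=X/\sqrt n$, with columns $A_j$, and $\bar k=k^{1-p/2}$. We repeatedly use $\|h\|_p^p\le\bar k\|h\|^p$ for $h\in\mathbb R^S$, and
$$|b|^p-|b+x|^p\le\min(|x|^p,\,|b|^{p-1}|x|).\tag{A.5}$$

The singular values of an $n\times r$ standard Gaussian matrix, $r\le n$, lie within $\sqrt r+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ [19, Theorem II.13]. There are at most $(\mathrm el/r)^r$ sets of at most $r$ columns. By (C2) and a union bound, the following hold w.h.p.

- (D1) $\|A_j\|=1+o(1)$ for all $j$, and $\|Ad\|\le C(\|d\|+\|d\|_1/\sqrt k)$ for all $d$.
- (D2) $\|Ad\|\ge\|d\|/2$ if $d$ has at most $c\max(k,n/\log l)$ nonzero entries outside $S$.
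- (D3) For any given $k'=o(k)$, $\|A_T^\top A_T-I\|=o(1)$ for all $T$ with $|T\setminus S|\le k'$.

For the second part of (D1), split $d$ into blocks of $k$ entries in decreasing order of magnitude.

Let $e=y/\|y\|$. Since $\|\epsilon\|/\sqrt n=O_p(1)$ and $\|\beta_0\|\to\infty$, we have $\|y\|=(1+o(1))\sqrt n\|\beta_0\|$ and $e=A\beta_0/\|\beta_0\|+o(1)$. Given $\tau>0$, write for $j\notin S$
$$g_j=\langle x_j,e\rangle,\qquad A_j=\nu_j(\tau\alpha_je+o_j),\qquad\nu_j=\|A_j^\perp\|.$$
Conditionally on $(X_S,\epsilon)$, all the $g_j,\nu_j,o_j$ are independent. Each $g_j$ is standard normal, and each $o_j$ is uniform on the unit sphere of $e^\perp$. Also $\nu_j=1+o(1)$, so
$$|\tilde\beta_j|=(1+o(1))\|\beta_0\|\,|g_j|/\sqrt n=(1+o(1))\|\beta_0\|\tau|\alpha_j|.\tag{A.6}$$

For $j\in S$, we have $\tilde\beta_j-\beta_{0j}=\langle x_j,y-x_j\beta_{0j}\rangle/\|x_j\|^2$, and the numerator has second moment $O(nk)$. Thus $\sum_S(\tilde\beta_j-\beta_{0j})^2=o(k)$. The truncated weight is a Lipschitz function of $\tilde\beta_j$, so $\sum_S(\omega_j-|\beta_{0j}|^{-\gamma})^2=o(k)$. By Hölder's inequality,
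$$P(\beta_0)-P(\beta_0+h)=G(h)+o(\bar k)\|h\|^p,\qquad h\in\mathbb R^S.\tag{A.7}$$
By (D3) and the continuity of $V$,
$$V_y(Ad)=V_{\beta_0}(d)+o(1)\|d\|^p\quad\text{if }|\operatorname{supp}d\setminus S|\le k'.\tag{A.8}$$

Inequality (A.5) and the choice $h=-\beta_0$ show that $\Gamma\asymp\bar k$ and $N\asymp kL$. From now on take
$$\tau^2=\frac{2L}{(1\pm\eta/2)N},\qquad\Gamma_\pm=\tau^{-q}\|\beta_0\|^{-\gamma}=(1\pm\eta/2)^{q/2}\,\Gamma,$$
with the plus sign in Section A.4 and the minus sign in Section A.5. Then $\|\beta_0\|\tau$ lies between positive constants depending only on $p,\gamma,b_1,b_2$. We choose $M_0$ so that $[1/M_0,M_0]$ contains both $[b_2^{-\gamma},b_1^{-\gamma}]$ and $(\|\beta_0\|\tau)^{-\gamma}[1/2,2\psi_0]$.

### A.4 Above the Threshold

Let $\Delta(d)=P(\beta_0+d)-P(\beta_0)$. The bounds on the weights give
$$\|d\|_p^p\le M\Delta(d)+(1+M^2)\bar k\|d_S\|^p.\tag{A.9}$$

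**Proposition A.4.** *Assume (C5) and $n\ge(1+\eta)N$. There is $c_*>0$ such that w.h.p. every $d$ with $\Delta(d)\le c_*\bar k\|d\|^p$ satisfies $\|Ad\|\ge c_*\|d\|$.*

The proof imposes a first-moment bound on every initial segment of a chain. This idea is familiar from the generalized random energy model [18].

*Proof. Step 1: exceptional columns.* Let $T=S\cup\{j\notin S:g_j^2>2L\}$. Then $\mathbb E|T\setminus S|\le k/\sqrt{\pi L}=o(k)$. Put $s=(1+\eta/2)/(1+\eta)<1$, so that $sn\tau^2\ge2L$. W.h.p. $\nu_j^2\ge\sqrt s$ for all $j\notin S$. On this event $|\alpha_j|<1$ outside $T$, and with $\tau_j^2=\tau^2(1-\alpha_j^2)$,
$$\sum_{j\notin T}\exp(-sn\tau_j^2/2)\le\frac kl\sum_{j\notin S}\exp(\sqrt s\,g_j^2/2)=O_p(k).$$
Condition on everything except the directions $o_j$, $j\notin T$. These remain independent and uniform.

*Step 2: a bound for all lattice chains.* Fix $0<\zeta<1$, put $C_0=1+M+M^2$, and let
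$$\mathcal D=\{d\in(\zeta/\sqrt k)\mathbb Z^l:\|d\|_p^p\le C_0\bar k\}.$$
For $d\in\mathcal D$, form a chain from $r_0=Ad_T$ to $Ad$ by adding the nonzero terms $d_jA_j$, $j\notin T$. Take them in decreasing order of $\nu_j|d_j|/\tau_j$, breaking ties by index. Let $Z(d)$ be the sum of $\xi_i-\tau_i^2$ along this chain.

Given the earlier steps, $\rho_i^2$ has the $\mathrm{Beta}(\frac12,\frac{n-2}2)$ law, or is zero. So the conditional expectation of $\exp(sn\xi_i/2)$ is at most a ratio of beta functions,
$$\mathrm B\big(\tfrac12,\tfrac{n-2-sn}2\big)\big/\mathrm B\big(\tfrac12,\tfrac{n-2}2\big)\to(1-s)^{-1/2}.$$
Write $d=\zeta\iota/\sqrt k$ with $\iota\in\mathbb Z^l$. On $\mathcal D$ we have $\exp(C_0\zeta^{-p}k-\|\iota\|_p^p)\ge1$. Insert this factor and sum over all of $\mathbb Z^l$, one coordinate at a time. This gives
$$\sum_{d\in\mathcal D}\mathbb E\exp(snZ(d)/2)\le\exp(C_0\zeta^{-p}k)\,C^{|T|}\prod_{j\notin T}\big(1+C\exp(-sn\tau_j^2/2)\big)=\exp(O_p(k)).$$
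By Markov's inequality, $\max_{\mathcal D}Z=O_p(k/n)=o(1)$.

Each initial segment of a chain is itself the chain of an element of $\mathcal D$. Hence Lemma A.3 applies, with $\delta=o(1)$, to all $d\in\mathcal D$ with $\|d\|\le1$. By (A.6) and the choice of $M_0$, we have $\Lambda\le(1+o(1))P(d_{S^c})/\Gamma_+$. By (A.8) and $\partial_BV>0$, we have $V_y(Ad_T)\ge V_{\beta_0}(d_S)-o(1)$. Therefore
$$V_y(Ad)+(1+o(1))\frac{P(d_{S^c})}{\Gamma_+}\ge V_{\beta_0}(d_S)-o(1).\tag{A.10}$$

*Step 3: leaving the lattice.* Let $\|d\|=1$ and $\|d\|_p^p\le C_0\bar k$. Round each coordinate toward zero to obtain an element of $\mathcal D$. This does not increase $P(d_{S^c})$. The rounding error $w$ satisfies $\|w\|^2\le C_0\zeta^{2-p}$ and $\|w\|_1\le C_0\zeta^{1-p}\sqrt k$. By (D1), $\|w\|+\|Aw\|\le C\zeta^{1-p}$. Since $\zeta$ is arbitrary and $V$ is uniformly continuous on bounded sets, (A.10) holds uniformly over all such $d$.

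*Step 4: conclusion.* Suppose that $\|d\|=1$, $\Delta(d)\le c_*\bar k$ and $\|Ad\|<c_*\le1$. By (A.9), inequality (A.10) applies. By (A.7),
$$P(d_{S^c})\le\Gamma V_{\beta_0}(d_S)+(c_*+o(1))\bar k.$$
As $\Gamma/\Gamma_+$ is a constant below one, (A.10) yields $\|d_S\|^p\le Cc_*^p$. Then (A.9) gives $\|d\|_p^p\le\delta\bar k$, where $\delta=Cc_*^p$ and $C$ does not depend on $c_*$.

At most $\delta k$ entries of $d$ exceed $k^{-1/2}$ in magnitude. The remaining part has squared norm at most $\delta$ and $\ell_1$ norm at most $\delta\sqrt k$. For small $c_*$, (D1) and (D2) give $\|Ad\|\ge\frac12\sqrt{1-\delta}-C\sqrt\delta>c_*$, a contradiction. ∎

**Proof of Theorem 3.1(i).** Put $\mu=\lambda/n$, $\theta=\mu^{1/(2-p)}$, $t_n=\sqrt{(\log l)/n}$ and $\bar\epsilon=\epsilon/\sqrt n$. Condition (C4) says that $t_n=o(\theta)$ and $\mu\sqrt k\to0$.

*Step 1: the noise.* Conditioning on $\epsilon$ shows that $\|A^\top\bar\epsilon\|_\infty\le Ct_n$ w.h.p. Hence the projection of $\bar\epsilon$ on the span of any $r$ columns has squared norm at most $Ct_n^2r$. For $r\le cn/\log l$ this follows from (D2), and for larger $r$ from $\|\bar\epsilon\|\le2\sigma$. Thus, for every $d'$,
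$$2\langle\bar\epsilon,Ad'\rangle\le\tfrac12\|Ad'\|^2+Ct_n^2\|d'\|_0.$$
We apply Maurey's randomization [20]. Given $d$, independently replace each entry with $|d_j|<t_n$ by $t_n\operatorname{sign}d_j$ with probability $|d_j|/t_n$, and by zero otherwise. Taking expectations in the last inequality gives
$$2\langle\bar\epsilon,Ad\rangle\le\tfrac12\|Ad\|^2+C\sum_j\min(t_n^2,t_n|d_j|)\le\tfrac12\|Ad\|^2+o(\mu)\|d\|_p^p.$$

*Step 2: few false selections.* Let $d=\bar\beta-\beta_0$. From $U(\bar\beta)\le U(\beta_0)$ we get
$$\tfrac12\|Ad\|^2+\mu\Delta(d)\le o(\mu)\|d\|_p^p.$$
With (A.9), this gives first $\|d\|_p^p\le C\bar k\|d\|^p$ and then $\Delta(d)\le o(\bar k)\|d\|^p$. So Proposition A.4 applies. Also $-\Delta(d)\le C\sqrt k\|d\|$ by (A.5). Hence $x=\|d\|/(\theta\sqrt k)$ satisfies
$$cx^2\le C\theta^{1-p}x+o(1)x^p.$$
It follows that $x=o(1)$ and $\|d\|_p^p=o(k\theta^p)$.

At a nonzero coordinate of $\bar\beta$, the second-order condition reads $2\|A_j\|^2\ge\mu\omega_jp(1-p)|\bar\beta_j|^{p-2}$, as in [21]. So $|\bar\beta_j|\ge c\theta$, and $\bar\beta$ has only $o(k)$ nonzero entries outside $S$.

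*Step 3: the fit on $S$.* Let $\check\beta$ be least squares on $S$. For deterministic $w\neq0$, we have $w^\top(\check\beta-\beta_0)=\langle X_S(X_S^\top X_S)^{-1}w,\epsilon\rangle$. The first vector in this inner product has a uniform direction, independent of $\epsilon$. The Gaussian tail bound on the sphere and (D2) therefore give $\|\check\beta-\beta_0\|_\infty=O_p(t_n)$.

Let $\beta^\circ$ minimize $U$ over $\mathbb R^S$. Comparing with $\check\beta$ and using (A.5), we find $\|A(\beta^\circ-\check\beta)\|^2\le C\mu\sqrt k\|\beta^\circ-\check\beta\|$. Hence
$$\|\beta^\circ-\check\beta\|\le C\mu\sqrt k.\tag{A.11}$$
This bound uses only (C1)–(C3), and holds simultaneously for all $\lambda\ge0$ and all such minimizers. Under (C4), it shows that $\beta^\circ$ has the correct signs and that $|\beta_j^\circ|\ge b_1/2$ on $S$.

The weights on $S$ depend only on $(X_S,\epsilon)$, so we can choose $\beta^\circ$ as a measurable function of that pair. Its residual $r^\circ=y/\sqrt n-A\beta^\circ$ has bounded norm w.h.p. and is independent of the other columns. Thus $\max_{j\notin S}|\langle A_j,r^\circ\rangle|\le Ct_n$ w.h.p.

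*Step 4: no false selections.* We use $|1+x|^p\ge1+px-x^2$. For $x\le-1$ the right side is negative. For $x>-1$, Bernoulli's inequality gives $(1+x)^p\ge(1+x)(1-(1-p)x)$, which suffices.

Put $w=\bar\beta-\beta^\circ$. Stationarity of $\beta^\circ$ cancels the linear terms on $S$. By (D2) and Step 2,
$$0\ge\frac{U(\bar\beta)-U(\beta^\circ)}n\ge\tfrac14\|w\|^2-C\mu\|w_S\|^2-Ct_n\|w_{S^c}\|_1\ge\Big(\tfrac14-C\mu-\frac{Ct_n}\theta\Big)\|w\|^2.$$
So every global minimizer equals $\beta^\circ$. ∎

**Proof of Theorem 3.2.** W.h.p. the selected set is $S$. Applying (A.11) with $\lambda^*$ gives $\sqrt n\|\hat\beta-\check\beta\|\le C\lambda^*\sqrt{k/n}\to0$. In particular $\hat\beta$ has support $S$, and it suffices to prove normality for $\check\beta$. By Step 3, its standardized contrast has the law of $(\|\epsilon\|/\sigma)\,g_1/\|g\|$, with $g\sim N(0,I_n)$ independent of $\epsilon$. This tends to $N(0,1)$ by the law of large numbers. ∎

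### A.5 Below the Threshold

We need a sharp form of Gluskin's inradius bound [15], and include its proof.

**Lemma A.5.** *Let $Y_1,\dots,Y_R$ be independent standard Gaussian vectors in $\mathbb R^{n-1}$, and suppose $\ell=\log(R/n)\to\infty$. Then*
$$\min_{\|w\|=1}\max_j\langle Y_j,w\rangle\ge(1-o(1))\sqrt{2\ell}.$$

*Proof.* Fix $\delta\in(0,1)$ and a $\delta$-net of the sphere with at most $(3/\delta)^n$ points. For a net point $w_0$, the number of $j$ with $\langle Y_j,w_0\rangle\ge\sqrt{2(1-\delta)\ell}$ is binomial, with mean at least $n\exp(\delta\ell/2)$ for large $n$. By Chernoff's bound, w.h.p. every net point has at least $n$ such indices.

By the singular value bound, w.h.p. every matrix formed from $n$ of the vectors has norm at most $C\sqrt{n\ell}$. If $\|w-w_0\|\le\delta$, the average of $\langle Y_j,w\rangle$ over $n$ indices belonging to $w_0$ is therefore at least $\sqrt{2(1-\delta)\ell}-C\delta\sqrt\ell$. Let $\delta\downarrow0$. ∎

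The next result is a weighted form, with a sharp constant, of the quotient property studied in [17]. The construction is a matching pursuit [16] steered by $V$.

**Proposition A.6.** *Let $n\le(1-\eta)N$ and fix $\delta>0$. W.h.p. every $r\in\mathbb R^n$ equals $Az$ for some $z$ supported outside $S$ with $P(z)\le(1+\delta)\Gamma_-V_y(r)$.*

*Proof.* Here $n\tau^2\le2sL$ with $s=(1-\eta)/(1-\eta/2)<1$. Also $\tau\to0$ and $\tau\sqrt n\to\infty$. Fix a finite grid in $[\sqrt{u_0},1]$. For each grid point $\alpha$, let
$$J_\alpha=\{j\notin S:0\le g_j-\alpha\tau\sqrt n\le1\}.$$
On $J_\alpha$ we have $\alpha_j=\alpha+o(1)$ and $\omega_j=(1+o(1))(\|\beta_0\|\tau\alpha)^{-\gamma}$. Binomial concentration and $n\asymp kL$ give
$$\log(|J_\alpha|/n)\ge L-\alpha^2n\tau^2/2-o(L)\ge(1-\alpha^2)n\tau^2/2+(1-s-o(1))L.$$
Apply Lemma A.5 conditionally to the vectors $x_j^\perp$, $j\in J_\alpha$. W.h.p., for every grid point $\alpha$ and every $w\perp e$, some $j\in J_\alpha$ satisfies
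$$\langle o_j,w\rangle\ge\tau\sqrt{1-\alpha^2}\,\|w\|.$$

We describe one step of the construction. By scaling and symmetry, suppose that $\|r\|=1$ and $a=\langle r,e\rangle\ge0$, and put $B=1-a^2$. Let $v=\varrho(\sqrt u,\sqrt{1-u})$ give equality in (A.1). Take the grid point $\alpha$ nearest to $\sqrt u$, and choose $j$ as above for $w=r^\perp$. With $\zeta=\tau/\varrho$, set $r'=r-(\zeta/\nu_j)A_j$. Then
$$\langle r',e\rangle=a-\zeta^2\varrho\alpha_j,\qquad\|r'^\perp\|^2\le B+\zeta^2\big(1-2\varrho\sqrt{1-\alpha^2}\sqrt B\big).$$
The function $V$ is increasing in $B$ and is $C^1$ near the compact curve $a^2+B=1$. So for any fixed $\delta'>0$, a fine enough grid and large $n$ give, uniformly in $r$,
$$V_y(r)-V_y(r')\ge(1-\delta')\zeta^2F(v).$$
Since $\zeta^2F(v)=\tau^{2-p}\zeta^pu^{-\gamma/2}$, the penalty of this step satisfies
$$\omega_j(\zeta/\nu_j)^p\le(1+\delta')\Gamma_-\zeta^2F(v).$$

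Now repeat the step, stopping if the residual vanishes. Each step multiplies $V_y$ by at most $1-c\tau^2$. Hence the residuals tend to zero geometrically, and the coefficients sum to a vector $z$ with $Az=r$. Subadditivity and telescoping give $P(z)\le\frac{1+\delta'}{1-\delta'}\Gamma_-V_y(r)$. ∎

**Proof of Theorem 3.1(ii).** Fix a small $\delta>0$, and choose a nonzero $h\in\mathbb R^S$ with $G(h)\ge(1-\delta)\Gamma V_{\beta_0}(h)$. By (A.5), $c\bar k\|h\|^p\le G(h)\le C\sqrt k\|h\|$, so $\|h\|\ge c\sqrt k$.

By Proposition A.6 and (A.8), w.h.p. there is $z$ supported outside $S$ with $Az=Ah$ and $P(z)\le(1+2\delta)\Gamma_-V_{\beta_0}(h)$. Let $\bar\beta$ be a minimizer for any $\lambda>0$. The vector $\bar\beta+h-z$ has the same fitted values, so its penalty cannot be smaller. Subadditivity and (A.7) give
$$0\le P(\bar\beta+h-z)-P(\bar\beta)\le P(z)-G(h)+o(\bar k)\|h\|^p+2M\bar k\|\bar\beta_S-\beta_0\|^p.$$
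Since $\Gamma_-/\Gamma$ is a constant below one, $P(z)-G(h)\le-c\bar k\|h\|^p$ for small $\delta$. Therefore
$$\|\bar\beta_S-\beta_0\|\ge c\sqrt k.\tag{A.12}$$
If $\bar\beta$ were supported within $S$, then (A.11) would give $\|\bar\beta-\beta_0\|\le(C\lambda/n+o(1))\sqrt k$. This contradicts (A.12) when $\lambda/n$ is below a small constant. ∎

**Proof of Remark 3.3.** Conditional Gaussian tail bounds give $\max_S|\tilde\beta_j-\beta_{0j}|=O_p(\sqrt{k(\log k)/n})=o_p(1)$, and $\max_j|\tilde\beta_j|\le C$ w.h.p. So for a large constant $M$, w.h.p. the untruncated weights equal the truncated ones on $S$ and on the sets $J_\alpha$, and are no smaller elsewhere. The proofs use only lower bounds on these other weights. ∎

**Proof of Remark 3.4.** Apply Lemma A.3 with $\gamma'<\gamma$, enlarging $M_0$ if necessary. Since $|\alpha|^{-\gamma'}\le|\alpha|^{-\gamma}$ for $|\alpha|<1$, the bound on $\Lambda$ that leads to (A.10) still holds. The rest of Section A.4 is unchanged. ∎

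## References

1. Shi, Y., He, X., Wu, H., Jin, Z.-X., Lu, W.: Adaptive $L_p$ ($0<p<1$) regularization: oracle property and applications. In: ICONIP 2017, Part I. Springer (2017)
2. Fan, J., Li, R.: Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Stat. Assoc.* **96**, 1348–1360 (2001)
3. Zou, H.: The adaptive lasso and its oracle properties. *J. Am. Stat. Assoc.* **101**, 1418–1429 (2006)
4. He, X., Lu, W., Chen, T.: A note on adaptive $L_p$ regularization. In: IJCNN (2012)
5. Huang, J., Horowitz, J.L., Ma, S.: Asymptotic properties of bridge estimators in sparse high-dimensional regression models. *Ann. Stat.* **36**, 587–613 (2008)
6. Huang, J., Ma, S., Zhang, C.-H.: Adaptive Lasso for sparse high-dimensional regression models. *Stat. Sinica* **18**, 1603–1618 (2008)
7. Zhang, C.-H., Zhang, T.: A general theory of concave regularization for high-dimensional sparse estimation problems. *Stat. Sci.* **27**, 576–593 (2012)
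8. Loh, P.-L., Wainwright, M.J.: Support recovery without incoherence: a case for nonconvex regularization. *Ann. Stat.* **45**, 2455–2482 (2017)
9. Wainwright, M.J.: Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inf. Theory* **55**, 2183–2202 (2009)
10. Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Am. Math. Soc.* **22**, 1–53 (2009)
11. Chartrand, R., Staneva, V.: Restricted isometry properties and nonconvex compressive sensing. *Inverse Probl.* **24**, 035020 (2008)
12. Wang, M., Xu, W., Tang, A.: On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). *IEEE Trans. Inf. Theory* **57**, 7255–7278 (2011)
13. Stojnic, M.: Lifting $\ell_q$-optimization thresholds. arXiv:1306.3976 (2013)
14. Zheng, L., Maleki, A., Weng, H., Wang, X., Long, T.: Does $\ell_p$-minimization outperform $\ell_1$-minimization? arXiv:1501.03704 (2015)
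15. Gluskin, E.D.: Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. *Math. USSR Sb.* **64**, 85–96 (1989)
16. Mallat, S., Zhang, Z.: Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* **41**, 3397–3415 (1993)
17. Saab, R., Yılmaz, Ö.: Sparse recovery by non-convex optimization – instance optimality. *Appl. Comput. Harmon. Anal.* **29**, 30–48 (2010)
18. Derrida, B.: A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* **46**, 401–407 (1985)
19. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: *Handbook of the Geometry of Banach Spaces*, vol. 1, pp. 317–366 (2001)
20. Pisier, G.: Remarques sur un résultat non publié de B. Maurey. In: *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–1981)
21. Chen, X., Xu, F., Ye, Y.: Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **32**, 2832–2852 (2010)
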